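\documentclass[12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage[toc,page]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newproof{proof}{Proof}

\newcommand{\PP}{{\mathbb P}}
\newcommand{\QQ}{{\mathbb Q}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\BB}{{\mathcal B}}
\newcommand{\CC}{{\mathcal C}}
\newcommand{\one}{{\boldsymbol 1}}

\begin{document}

\begin{frontmatter}

\title{\textbf{Joint Position Limits for Foreign Exchange Triplets and Larger Currency Books}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which positions in correlated currencies an ambiguity averse broker can hold at the same time without facing an infinite worst-case loss. We use the model of Cartea, Jaimungal and Jia, without client orders and with any number of currencies. Exchange rates are nondegenerate geometric Brownian motions, temporary impact is linear, the terminal penalty is finite, and alternative models are penalized by relative entropy. The value function is finite if and only if a vector of rescaled positions is interior to a convex body that depends only on the covariance matrix of the rates. We characterize this body by an equation for its normals. It splits into separate limits for each currency if and only if no two rates are positively correlated. When all correlations are nonnegative, its radius is the reciprocal of the volatility of the long-only minimum variance portfolio. For a triplet with positive correlation, its boundary is the unique decreasing concave solution of a first-order boundary value problem. For general books, deciding whether the value is finite is coNP-hard.
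\end{abstract}

\end{frontmatter}

\section{Introduction}

A foreign exchange (FX) broker usually holds several currencies at once. Their prices in her home currency are correlated, and she can often reach the same currency through more than one pair. \cite{CJJ} study the smallest market with both features, a triplet of pairs in which one pair is redundant. Their broker pays temporary impact, models the rates as geometric Brownian motions, and guards against errors in the drift by considering alternative models at a cost proportional to relative entropy. They expand her value function in the ambiguity parameter and find that she uses the liquid pairs to hedge the illiquid one.

In this paper we ask how correlated currencies share the broker's capacity to carry positions. This capacity is finite, although every term of the expansion is defined for all inventories. An alternative model can push up the price of a currency that she owes. If she waits, her liability grows exponentially in the size of the move, while the entropy penalty grows quadratically. If she buys, she must keep pace with the move. Over a short time $\delta$, both her impact cost and the entropy penalty are of order $1/\delta$, so the outcome depends on the size of her positions. With several currencies, the alternative model also chooses which rates to move and in what order, and she must decide which position to defend.

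We answer the question for any number of currencies and pairs, when there are no client orders and the covariance matrix is nonsingular. For each currency we measure the distance from the inventory to a set of inventories that can be unwound with no risk of loss. Theorem \ref{thm:main} shows that the value is finite exactly when the vector of these distances, suitably scaled, is interior to a convex body. Impact, terminal penalties, the horizon and redundant pairs affect only the distances. Volatilities and correlations affect only the body. The drifts affect neither.

The body does not obey the usual rules of diversification. Access to another currency, however liquid and correlated, does not raise the limit on a given currency, whereas a redundant pair with the same base currency can. In a triplet, negative correlation gives the same limits as independence, and positive correlation cuts the corner off the rectangle of separate limits along a curve that we identify. In larger books the joint limit can encode the clique number of the graph of positive correlations. It is therefore coNP-hard to decide whether the broker's problem has a finite value.

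We are not aware of earlier work that determines joint limits of this kind. The entropic criterion for algorithmic trading is developed in \cite{CDJ}, and its breakdown at a critical level of risk or ambiguity aversion is familiar in linear-quadratic control, see \cite{Whittle} and \cite{HS}. The closest multi-asset results use arithmetic prices. There, \cite{SST} show that optimal liquidation under exponential utility is deterministic, and with Brownian prices every position has a finite value. \cite{GS} treat geometric Brownian motion with a different risk criterion, and \cite{HXZ} obtain a tractable robust problem by letting the ambiguity penalty scale with the state. Our first estimate is a weak duality bound of the type in \cite{GR} and \cite{Dolinsky}. The idea of describing a game by its largest invariant set comes from \cite{Isaacs} and \cite{Card}; see also \cite{Blanchini}. Our characterization of that set adapts Perron's method, as in \cite{Ishii}, and our hardness proof follows the link between cliques and copositive matrices in \cite{MS}; see also \cite{MK}.

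Section \ref{sec:model} sets up the model. Section \ref{sec:limits} constructs the body and states the main theorem. Section \ref{sec:corr} studies the effect of correlation and of the redundant pair, and Section \ref{sec:concl} concludes. The longer proofs are in the Appendix.

\section{Model Setup}\label{sec:model}

\subsection{Mid-exchange rates, inventory, and proceeds}

There are $n$ foreign currencies. Under the reference measure $\PP$, their prices in the home currency satisfy
\[
dX^i_t=X^i_t\,(\mu_i\,dt+dW^i_t)\,,\qquad X^i_0=x_i>0\,,
\]
where $W$ is a Brownian motion with positive definite covariance matrix $\Sigma=(\rho_{ij}\,\sigma_i\,\sigma_j)$. We work on Wiener space with the completed filtration of $W$. For vectors, $|y|$ is the Euclidean norm, $|y|_\Sigma=(y^\intercal\Sigma\,y)^{1/2}$, and $y\circ y'$ is the componentwise product. Exponentials, square roots and inequalities are also componentwise.

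Let $I_i$ be the nonempty finite set of pairs with base currency $i$. As in \cite{CJJ}, each pair has its own inventory and its cash flows are marked to market at the price of its base currency. The broker has time $\tau>0$ left and sells the pairs in $I_i$ at speeds $\nu^i_t\in\RR^{I_i}$, so her inventory is $Q^i_t=q^i-\int_0^t\nu^i_s\,ds$. A strategy is admissible if it is predictable and $\EE\int_0^\tau|\nu_t|^2dt<\infty$. She receives no client orders, and her proceeds are
\[
\Pi=\sum_{i=1}^n\Pi^i\,,\qquad \Pi^i=\int_0^\tau X^i_t\,f_i(\nu^i_t)\,dt+X^i_\tau\,\ell_i(Q^i_\tau)\,,
\]
where
\[
f_i(v)=\sum_{k\in I_i}v_k\,(1-a_k\,v_k)\,,\qquad \ell_i(z)=\sum_{k\in I_i}z_k\,(1-\alpha_k\,z_k)\,,
\]
and $a_k,\alpha_k\in(0,\infty)$. Both functions are bounded above, so $\Pi\le C\sum_i\sup_tX^i_t$ for a constant $C$. The triplet of \cite{CJJ} is the case $n=2$, $I_1=\{x,z\}$, $I_2=\{y\}$, where the cross pair $z$ has rate $X^1/X^2$.

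\subsection{Performance criterion and value function}

The candidate measures $\QQ$ are the Girsanov changes of drift that satisfy Novikov's condition. For an ambiguity parameter $\varphi>0$, the criterion and the value function are
\begin{equation}\label{eq:J}
J(\nu)=\inf_\QQ\Big\{\EE^\QQ[\Pi]+\tfrac1\varphi\,\mathcal H(\QQ\,|\,\PP)\Big\}\,,\qquad H(\tau,x,q)=\sup_\nu J(\nu)\,.
\end{equation}
The infimum is over candidates for which the relative entropy $\mathcal H$ is finite and $\EE^\QQ[\Pi]$ is defined. Taking $\QQ=\PP$ shows that $H<\infty$. The next statement is the usual entropy duality, checked for this class of measures.

\begin{proposition}\label{prop:exp}
For every admissible strategy, $J(\nu)=-\varphi^{-1}\log\EE[e^{-\varphi\,\Pi}]$.
\end{proposition}
\begin{proof}
The inequality $\ge$ is the Gibbs inequality. For the converse, let $\Pi_N=\max\{\Pi,-N\}$, which is integrable, and let $D=e^{-\varphi\Pi_N}/\EE[e^{-\varphi\Pi_N}]$. This density is positive and bounded, and
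\[
\EE[D\,\Pi_N]+\varphi^{-1}\,\EE[D\log D]=-\varphi^{-1}\log\EE[e^{-\varphi\Pi_N}]\,.
\]
Write the martingale closed by $D$ as a stochastic exponential, and stop it when the quadratic variation of its stochastic logarithm reaches $m$. The resulting densities satisfy Novikov's condition, are uniformly bounded, and converge a.s.\ to $D$ as $m\to\infty$. Since $\Pi\le\Pi_N$, dominated convergence gives $J(\nu)\le-\varphi^{-1}\log\EE[e^{-\varphi\Pi_N}]$. Now let $N\to\infty$. \qed
\end{proof}

\subsection{Safe inventories}

Equip $\RR^{I_i}$ with the inner product $\langle v,w\rangle_i=\sum_ka_k\,v_k\,w_k$ and the norm $\|\cdot\|_i$. Then
\begin{equation}\label{eq:ball}
f_i(v)=r_i^2-\|v-c^i\|_i^2\,,\qquad c^i_k=1/(2a_k)\,,\quad r_i=\|c^i\|_i\,.
\end{equation}
Thus $E_i=\{f_i\ge0\}$ is a ball and $L_i=\{\ell_i\ge0\}$ is an ellipsoid, and both contain $0$. We call
\[
K_i(\tau)=\tau\,E_i+L_i
\]
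the set of safe inventories. If $q^i=\tau\,v+z$ with $v\in E_i$ and $z\in L_i$, then selling at the constant speed $v$ gives $\Pi^i\ge0$ on every price path. For a single pair, $K_i(\tau)=[0,\,\tau/a_k+1/\alpha_k]$. Define the \emph{rescaled position} $p\in\RR^n_+$ by
\begin{equation}\label{eq:p}
p_i=\sqrt{\varphi\,x_i/2}\;d_i\,,\qquad d_i=\min_{w\in K_i(\tau)}\|q^i-w\|_i\,.
\end{equation}

\section{Joint position limits}\label{sec:limits}

\subsection{The limit body}

Let $\CC$ be the family of nonempty compact convex subsets of $\RR^n$ that are invariant under sign changes of the coordinates. For $C\in\CC$, let $h_C(\lambda)=\max_{p\in C}\lambda\cdot p$. A vector $\lambda$ is a \emph{normal} at $p\in C$ if $\lambda\cdot p=h_C(\lambda)$. By symmetry, this forces $\lambda\circ p\ge0$. We say that $C$ is \emph{defensible} if
\begin{equation}\label{eq:def}
|\lambda\circ p|_\Sigma\le|\lambda|\qquad\text{for every $p\in C$ and every normal $\lambda$ at $p$.}
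\end{equation}
It suffices to check this for $p\ge0$ and $\lambda\ge0$.

The following calculation motivates the definition and is not used in the proofs. Suppose that in a short time $\delta$ the alternative model raises $\log X$ by a small vector $2u$, and the broker's trades reduce $p$ by $v$. Then $p$ moves by about $u\circ p-v$. The entropy penalty is about $2\,|u|^2_{\Sigma^{-1}}/(\varphi\delta)$ and the impact cost is about $2\,|v|^2/(\varphi\delta)$. As $\delta\to0$ she can afford only $|v|\le|u|_{\Sigma^{-1}}$. Condition \eqref{eq:def} says that this is enough to keep $p$ in $C$, whatever $u$ is.

\begin{proposition}\label{prop:int}
A set $C\in\CC$ is defensible if and only if, for all $\lambda\in\RR^n_+$ and $u\in\RR^n$,
\begin{equation}\label{eq:int}
h_C(\lambda)\le h_C(\lambda\circ e^{-u})+|u|_{\Sigma^{-1}}\Big(\int_0^1|\lambda\circ e^{-su}|^2\,ds\Big)^{1/2}.
\end{equation}
\end{proposition}
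\begin{proof}
Assume \eqref{eq:def}. Let $\lambda_s=\lambda\circ e^{-su}$ and let $p_s\in C$ have normal $\lambda_s$. The map $s\mapsto h_C(\lambda_s)$ is Lipschitz, and where it is differentiable its derivative is $-u\cdot(\lambda_s\circ p_s)\ge-|u|_{\Sigma^{-1}}|\lambda_s|$. Integrate and apply the Cauchy--Schwarz inequality.

Conversely, let $\lambda\ge0$ be a normal at $p$. Applying \eqref{eq:int} to $\lambda\circ e^{\varepsilon u}$ and $\varepsilon u$ gives
\[
p\cdot(\lambda\circ e^{\varepsilon u})\le p\cdot\lambda+\varepsilon\,|u|_{\Sigma^{-1}}|\lambda|+o(\varepsilon)\,.
\]
Hence $u\cdot(\lambda\circ p)\le|u|_{\Sigma^{-1}}|\lambda|$ for all $u$, which is \eqref{eq:def}. \qed
\end{proof}

In particular, for $p\ge0$,
\begin{equation}\label{eq:box}
\textstyle\prod_i[-p_i,p_i]\text{ is defensible}\iff|\lambda\circ p|_\Sigma\le|\lambda|\text{ for all }\lambda\ge0\,,
\end{equation}
because the vectors $\lambda\ge0$ are the normals at the corner $p$, and every other point and normal reduce to this case.

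\begin{theorem}\label{thm:body}
There is a largest defensible set $\BB=\BB_\Sigma$. It is the unique set in $\CC$ with nonempty interior such that, at every boundary point $p$,
\begin{equation}\label{eq:normal}
\max\big\{\,|\lambda\circ p|_\Sigma\;:\;\lambda\text{ is a unit normal at }p\,\big\}=1\,.
\end{equation}
\end{theorem}
The proof is in Appendix \ref{app:body}. We call $\BB$ the \emph{limit body}.

\subsection{Domain of the value function}

\begin{theorem}\label{thm:main}
In the model of Section \ref{sec:model}, $H(\tau,x,q)>-\infty$ if and only if the rescaled position $p$ in \eqref{eq:p} lies in the interior of $\BB_\Sigma$.
\end{theorem}
The proof is in Appendix \ref{app:main}.

Let $\|\cdot\|_\BB$ be the norm whose unit ball is $\BB$. The theorem says that the value is finite exactly when
\[
\varphi<2\,\big\|\,\sqrt x\circ d\,\big\|_\BB^{-2}\,.
\]
The safe inventories are therefore the only ones with a finite value for all $\varphi$. For fixed $\varphi$, $\tau$ and $x$, the inventories with a finite value form a bounded open set. Outside this set, neither the dynamic programming equation nor its expansion in $\varphi$ can describe the value by a finite function.

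\section{Effect of correlation and of the redundant pair}\label{sec:corr}

\subsection{Diversification}

For $S\subset\{1,\dots,n\}$, let $\Sigma_S$ be the corresponding principal submatrix, and regard $\RR^S$ as a subspace of $\RR^n$.

\begin{proposition}\label{prop:div}
(i) $\BB_\Sigma\cap\RR^S=\BB_{\Sigma_S}$. In particular, $\BB_\Sigma$ meets the $i$-th axis in $[-1/\sigma_i,1/\sigma_i]$.

(ii) If $\Sigma\le\Sigma'$ entry by entry, then $\BB_{\Sigma'}\subset\BB_\Sigma$.

(iii) $\BB_\Sigma\subset\prod_i[-1/\sigma_i,1/\sigma_i]$, with equality if and only if $\rho_{ij}\le0$ for all $i\ne j$.
\end{proposition}
\begin{proof}
(i) By symmetry and convexity, the section $\BB_\Sigma\cap\RR^S$ is also the projection of $\BB_\Sigma$ on $\RR^S$. Its normals in $\RR^S$ are thus normals of $\BB_\Sigma$, so it is defensible for $\Sigma_S$. Conversely, a set that is defensible in $\RR^S$ is defensible in $\RR^n$, since the other components of a normal increase only the right side of \eqref{eq:def}.

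(ii) This follows from $\lambda\circ p\ge0$.

(iii) The inclusion follows from (i). By \eqref{eq:box}, equality holds if and only if $\sum_{i\ne j}\rho_{ij}\lambda_i\lambda_j\le0$ for all $\lambda\ge0$. \qed
\end{proof}

By (i), a currency in which the inventory is safe has no effect on the limits for the others. This includes a currency that the broker does not hold but may use as a hedge.

\begin{proposition}\label{prop:minvar}
Let $v_*=\min\{w^\intercal\Sigma\,w: w\ge0,\ \sum_iw_i=1\}$, attained at $w^*$. Then $|p|^2\le1/v_*$ on $\BB$. If all correlations are nonnegative, then $p^*=\sqrt{w^*/v_*}$ belongs to $\BB$ and attains this bound.
\end{proposition}
\begin{proof}
Let $p$ be a point of $\BB$ farthest from the origin. Then $p$ is a normal at $p$, so $|p\circ p|_\Sigma\le|p|$. With $w=p\circ p/|p|^2$, this reads $|p|^2\,w^\intercal\Sigma\,w\le1$.

On the support $S$ of $w^*$ we have $(\Sigma\,w^*)_i=v_*$. Hence the symmetric matrix $(p^*_i\,\Sigma_{ij}\,p^*_j)_{i,j\in S}$ has the positive eigenvector $(p^*_i)_{i\in S}$ with eigenvalue $1$. If its entries are nonnegative, its spectral radius is $1$ by the Perron--Frobenius theorem. Then \eqref{eq:box} gives $p^*\in\BB$. \qed
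\end{proof}

Thus a finite value requires $\varphi\,v_*\sum_ix_i\,d_i^2<2$, and the constant is sharp for nonnegative correlations. For example, let all volatilities equal $\sigma$ and all correlations equal $\rho$. A book in which every $x_i\,d_i^2$ equals $m$ has a finite value if and only if
\[
\varphi\,\sigma^2\,m\,\big(1+(n-1)\max\{\rho,0\}\big)<2\,.
\]

\subsection{The triplet}

Let $n=2$ and $\rho=\rho_{12}$. The cross rate has variance $\sigma_z^2=\sigma_1^2+\sigma_2^2-2\rho\,\sigma_1\sigma_2$. If $\rho\le0$, the limit body is a rectangle by Proposition \ref{prop:div}.

\begin{theorem}\label{thm:triplet}
Let $0<\rho<1$. The part of $\BB$ in the positive quadrant is the region under the graph of $\psi$, where $\psi$ is the unique continuous, nonincreasing, concave function on $[0,1/\sigma_1]$ that is $C^1$ in the interior and satisfies
\begin{equation}\label{eq:ode}
\begin{gathered}
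(1-\sigma_1^2\,s^2)\,\psi'(s)^2+2\rho\,\sigma_1\sigma_2\,s\,\psi(s)\,\psi'(s)+1-\sigma_2^2\,\psi(s)^2=0\,,\\
\psi(0)=1/\sigma_2\,,\qquad\psi(1/\sigma_1)=0\,.
\end{gathered}
\end{equation}
If $\rho<\min\{\sigma_1/\sigma_2,\sigma_2/\sigma_1\}$, the graph passes through $p^*=\sqrt{\Sigma^{-1}\one}$, where $\one=(1,1)^\intercal$, and
\[
\max_{p\in\BB}|p|^2=|p^*|^2=\frac{\sigma_z^2}{\sigma_1^2\,\sigma_2^2\,(1-\rho^2)}\,.
\]
\end{theorem}
The proof is in Appendix \ref{app:triplet}.

For the NZD and AUD parameters of \cite{CJJ}, namely $\sigma_1=1.70\times10^{-3}$, $\sigma_2=1.56\times10^{-3}$ and $\rho=0.78$, the joint limit on $|p|^2$ is about $57\%$ of the sum $\sigma_1^{-2}+\sigma_2^{-2}$ of the separate limits.

The redundant pair acts through $d_1$. Suppose that $\alpha_k=\beta\,a_k$ for $k\in\{x,z\}$, as in their simulations, and that $q^y$ is safe. Put
\[
s=\tau+1/\beta\,,\qquad\bar a=(a_x^{-1}+a_z^{-1})^{-1},\qquad D=\big(2/(\varphi\,\sigma_1^2\,x_1)\big)^{1/2}.
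\]
Then $K_1(\tau)=s\,E_1$ is a ball of radius $s/(2\sqrt{\bar a})$, and the value is finite if and only if $d_1<D$, that is,
\[
a_x\,(q^x)^2+a_z\,(q^z)^2-s\,(q^x+q^z)<D^2+s\,D/\sqrt{\bar a}\,.
\]
A broker who trades only the pair $z$ can be short less than $D/\sqrt{a_z}$. With access to the pair $x$, starting from $q^x=0$, her limit is multiplied by a factor that increases from $1$ to $\sqrt{1+a_z/a_x}$ as $s$ increases from $0$ to $\infty$. Access to the pair $y$ leaves the limit unchanged.

\subsection{Larger books}

When correlations have both signs, the limit depends on which groups of currencies can be pushed up together.

\begin{theorem}\label{thm:hard}
Let $G$ be a graph on $n$ vertices with clique number $\omega$, and let $\varepsilon=1/(2n^2)$. Let $\Sigma=I+\varepsilon A$, where $A_{ii}=0$, $A_{ij}=1$ if $ij$ is an edge, and $A_{ij}=-n$ otherwise. Take one pair for each currency, with $\tau=x_i=a_k=\alpha_k=1$ and $q^i=-1$. Then
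\[
H>-\infty\iff\varphi<\frac{2}{1+\varepsilon\,(\omega-1)}\,.
\]
Consequently, deciding from rational model parameters whether $H>-\infty$ is coNP-hard.
\end{theorem}
\begin{proof}
The operator norm of $A$ is below $n^2$, so $\Sigma$ is positive definite. We first show that
\[
m:=\max\{\lambda^\intercal A\,\lambda:\lambda\ge0,\ |\lambda|=1\}\le\omega-1\,.
\]
Let a maximizer have support $S$. It is a local maximum of the Rayleigh quotient of $A_S$, so $m$ is the largest eigenvalue of $A_S$. If $S$ contained nonadjacent vertices $i$ and $j$, the difference of the corresponding basis vectors would give $m\ge n$. But $m\le|S|-1$, because the off-diagonal entries of $A$ are at most $1$. Hence $S$ is a clique and $m\le\omega-1$.

Let $t_*^2=1/(1+\varepsilon(\omega-1))$, and let $\one$ be the vector of ones. By \eqref{eq:box}, $t_*\one\in\BB$. Conversely, let $t\,\one\in\BB$ and let $S$ be a maximum clique. The minimum variance for $\Sigma_S$ is $1/(\omega\,t_*^2)$, so Propositions \ref{prop:div}(i) and \ref{prop:minvar} give $t^2\le t_*^2$.

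Here $d_i=1$ and $p=\sqrt{\varphi/2}\,\one$, so the equivalence follows from Theorem \ref{thm:main}. With $\varphi=2/(1+\varepsilon(j-1))$, the value is finite if and only if $G$ has no clique of size $j$. Deciding whether such a clique exists is NP-complete, see \cite{Karp}. \qed
\end{proof}

\section{Conclusions}\label{sec:concl}

We determined the positions for which an ambiguity averse broker with no client orders has a finite value, for any number of lognormal currencies with nonsingular covariance. The answer separates liquidity from risk. Liquidity determines a distance for each currency, and the covariance matrix determines one convex body in which the rescaled distances must lie. The body is a box when no correlation is positive, is given by a differential equation for a positively correlated triplet, and is hard to compute in general.

These limits concern the finiteness of the value, and they come from the far tail of the lognormal model. With the parameters of \cite{CJJ} taken at face value, the positions in their simulations are well inside the limits. We have not computed the value function or the optimal strategy inside the domain.

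\begin{appendices}

\section{Proof of Theorem \ref{thm:body}}\label{app:body}

Taking $\lambda$ to be the $i$-th basis vector in \eqref{eq:def} shows that every defensible set lies in $\prod_i[-1/\sigma_i,1/\sigma_i]$. Let $\BB$ be the closed convex hull of the union of all defensible sets. Its support function is the supremum of theirs, so it satisfies \eqref{eq:int}, and $\BB$ is defensible. By \eqref{eq:box}, it contains a small cube centered at $0$.

To prove \eqref{eq:normal}, we may take $p\in\partial\BB$ with $p\ge0$. For $\varepsilon>0$, let $\BB_\varepsilon$ be the convex hull of $\BB$ and the points obtained from $(1+\varepsilon)\,p$ by sign changes. It is strictly larger than $\BB$, so it is not defensible. There is thus a point $y\in\BB_\varepsilon$ with a unit normal $\lambda_\varepsilon\ge0$ such that $|\lambda_\varepsilon\circ y|_\Sigma>1$.

Write $y$ as a convex combination of a point of $\BB$ and the added points. Each point with positive weight also has normal $\lambda_\varepsilon$, and by convexity one of them satisfies the same strict inequality. It is not the point of $\BB$, so it is an added point $y'$. Since $\lambda_\varepsilon\circ y'\ge0$, we have $\lambda_\varepsilon\circ y'=(1+\varepsilon)\,\lambda_\varepsilon\circ p$. Therefore
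\[
(1+\varepsilon)\,\lambda_\varepsilon\cdot p\ge h_\BB(\lambda_\varepsilon)\,,\qquad(1+\varepsilon)\,|\lambda_\varepsilon\circ p|_\Sigma>1\,.
\]
A limit point of $\lambda_\varepsilon$ as $\varepsilon\to0$ is a unit normal at $p$ with $|\lambda\circ p|_\Sigma\ge1$. Together with \eqref{eq:def}, this proves \eqref{eq:normal}.

Finally, let $C\in\CC$ have nonempty interior and satisfy \eqref{eq:normal}. It is defensible, so $C\subset\BB$. Let $c\ge1$ be the least number with $\BB\subset c\,C$, and choose $p\in\BB\cap\partial(c\,C)$. There is a unit normal $\lambda$ of $C$ at $p/c$ with $|\lambda\circ p|_\Sigma=c$. It is also a normal of $\BB$ at $p$, so $c\le1$ and $C=\BB$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $\varphi$ and the coefficients of the model. Let $\mathcal P$ be the set of rescaled positions of all states $(\tau,x,q)$, $\tau>0$, at which $H>-\infty$. It contains $0$. Steps 1 to 3 show that $\mathcal P$ lies in the interior of $\BB$, and Step 4 proves the converse statement of the theorem.

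In Steps 1 to 3, we fix a state with rescaled position $p$ and an admissible $\nu$ with $J(\nu)>-\infty$. We use two facts.

First, for $0<\delta<\tau$, let $P_\delta$ be the rescaled position of $(\tau-\delta,X_\delta,Q_\delta)$. By Proposition \ref{prop:exp}, $\EE[e^{-\varphi\Pi}]<\infty$. By Fubini's theorem and the independence of Brownian increments, for almost every path on $[0,\delta]$ the continuation of $\nu$ is admissible and has a finite criterion. Also $K_i(\tau-\delta)\subset K_i(\tau)$. Hence, almost surely,
\begin{equation}\label{eq:dpp}
P_\delta\in\mathcal P\,,\qquad P^i_\delta\ge\sqrt{\varphi\,X^i_\delta/2}\,\Big(d_i-\int_0^\delta\|\nu^i_t\|_i\,dt\Big)\,.
\end{equation}

Second, for a bounded deterministic function $m:[0,\tau]\to\RR^n$, let $\QQ$ be the candidate measure under which the drift of the rates is $m(t)$ instead of $\mu$. Then $X^i_t=g_i(t)\,M^i_t$, where $g_i(t)=x_i\exp\int_0^tm_i(s)\,ds$ and $M^i$ is a $\QQ$-geometric Brownian martingale started at $1$. The law of $M$ under $\QQ$ does not depend on $m$. By \eqref{eq:J},
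\begin{equation}\label{eq:test}
J(\nu)\le\EE^\QQ[\Pi]+\frac1{2\varphi}\int_0^\tau|m(t)-\mu|^2_{\Sigma^{-1}}\,dt\,.
\end{equation}

\medskip\noindent\textbf{Step 1: $\mathcal P$ is bounded.}
Fix $i$ with $d_i>0$. We set $m_j=0$ for $j\ne i$, so that $\EE^\QQ[\Pi^j]$ is bounded above by a constant, and we drop the index $i$. Projection on $K(\tau)$ gives a unit vector $e$ with
\[
\langle e,q\rangle=d+\tau\,(\langle e,c\rangle+r)+l\,,\qquad l=\max_{z\in L}\langle e,z\rangle\,.
\]
The Lagrange multiplier of the last maximum is a number $\gamma>0$ such that $\gamma\,\ell(z)+\langle e,z\rangle\le l$ for all $z$. For $g,\Lambda>0$, \eqref{eq:ball} gives
\[
g\,f(v)+\Lambda\,\langle e,v\rangle\le\Lambda\,(\langle e,c\rangle+r)+\Big(r\sqrt g-\frac{\Lambda}{2\sqrt g}\Big)^2 .
\]
The density of $\QQ$ and $\sup_tM_t$ have all moments, and $\int_0^\tau|\nu_t|\,dt\in L^2(\PP)$. The martingale property therefore gives
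\[
\langle e,q\rangle=\EE^\QQ\Big[\int_0^\tau M_t\,\langle e,\nu_t\rangle\,dt+M_\tau\,\langle e,Q_\tau\rangle\Big]\,.
\]
Multiply this by $\Lambda$ and add $\EE^\QQ[\Pi^i]$. If $g(\tau)=\gamma\,\Lambda$, the two pointwise bounds yield
\begin{equation}\label{eq:dual}
\EE^\QQ[\Pi^i]\le-\Lambda\,d+\int_0^\tau\Big(r\sqrt{g(t)}-\frac{\Lambda}{2\sqrt{g(t)}}\Big)^2dt\,.
\end{equation}

For large $\Lambda$, choose $g$ in three phases.
\begin{itemize}
\item Let $\sqrt{g(t)}=\sqrt x+\Lambda\,t$ until $g$ reaches $\Lambda/(2r)$, which takes time $O(\Lambda^{-1/2})$. The integrand in \eqref{eq:dual} is at most $\Lambda^2/(4g)$, so this phase contributes at most $\Lambda/(4\sqrt x)$. It contributes at most $4\Lambda/\sqrt x$ to $\int(g'/g)^2dt$.
\item Keep $g$ constant until $\tau-\Lambda^{-1/2}$. This contributes nothing to either integral.
\item Move $\log g$ linearly to $\log(\gamma\Lambda)$. This contributes $O(\Lambda^{1/2})$ to both integrals.
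\end{itemize}
By \eqref{eq:test},
\[
J(\nu)\le\Lambda\Big(\frac{1/4+4\,(\Sigma^{-1})_{ii}/\varphi}{\sqrt x}-d\Big)+O(\Lambda^{1/2})\,.
\]
Letting $\Lambda\to\infty$ shows that $\sqrt x\,d\le1/4+4\,(\Sigma^{-1})_{ii}/\varphi$. This bound does not depend on the state.

\medskip\noindent\textbf{Step 2: $\mathcal P\subset\BB$.}
Let $C\in\CC$ be the closed convex hull of $\mathcal P$ and its sign changes. Fix $\lambda\ge0$ and $u\in\RR^n$. Take $m=2u/\delta$ on $[0,\delta]$ and $m=0$ afterwards. The functions $g_i$ are bounded uniformly in $\delta$. Put
\[
\mathcal I_\delta=\EE^\QQ\int_0^\delta\sum_iX^i_t\,\|\nu^i_t\|_i^2\,dt\,.
\]
For $0<\eta<1$, \eqref{eq:ball} gives $f_i(v)\le r_i^2/\eta-(1-\eta)\,\|v\|_i^2$. Thus \eqref{eq:test} gives, as $\delta\to0$,
\[
J(\nu)\le-(1-\eta)\,\mathcal I_\delta+\frac{2\,|u|^2_{\Sigma^{-1}}}{\varphi\,\delta}+O(1)\,.
\]
Since $J(\nu)>-\infty$ and $\eta$ is arbitrary,
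\begin{equation}\label{eq:budget}
\limsup_{\delta\to0}\,\delta\,\mathcal I_\delta\le2\,|u|^2_{\Sigma^{-1}}/\varphi\,.
\end{equation}

Multiply the inequality in \eqref{eq:dpp} by $\lambda_i\sqrt{x_i/X^i_\delta}$, sum over $i$, and use $P_\delta\in C$. This gives, almost surely,
\[
\lambda\cdot p\le h_C\big(\lambda\circ e^{-u}\circ M_\delta^{-1/2}\big)+\int_0^\delta\sum_i\lambda_i\sqrt{\varphi\,x_i/2}\;\|\nu^i_t\|_i\,dt\,.
\]
The $\QQ$-expectation of the first term tends to $h_C(\lambda\circ e^{-u})$, because $h_C$ is Lipschitz. By the Cauchy--Schwarz inequality, the expectation of the second is at most
\[
\mathcal I_\delta^{1/2}\Big(\frac\varphi2\int_0^\delta\sum_i\lambda_i^2\,\EE^\QQ\Big[\frac{x_i}{X^i_t}\Big]dt\Big)^{1/2}
=\Big(\frac{\varphi\,\delta\,\mathcal I_\delta}2\Big)^{1/2}\Big(\int_0^1|\lambda\circ e^{-su}|^2ds+o(1)\Big)^{1/2}.
\]
By \eqref{eq:budget}, $\lambda\cdot p$ is at most the right side of \eqref{eq:int}. The supremum over $p\in\mathcal P$ gives \eqref{eq:int}. Hence $C$ is defensible and $\mathcal P\subset\BB$.

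\medskip\noindent\textbf{Step 3: $\mathcal P$ does not meet the boundary.}
Suppose that $p\in\partial\BB$, and let $\lambda\ge0$ be a unit normal at $p$. Then $\lambda\cdot p>0$, so $\lambda\circ p\ne0$. By \eqref{eq:dpp} and Step 2, $\lambda\cdot P_\delta\le\lambda\cdot p$ almost surely, and therefore
\[
\delta^{-1/2}\sum_i\lambda_i\,p_i\Big(\sqrt{X^i_\delta/x_i}-1\Big)\le\sum_i\lambda_i\sqrt{\varphi\,X^i_\delta/2}\,\Big(\int_0^\delta\|\nu^i_t\|_i^2\,dt\Big)^{1/2}.
\]
As $\delta\to0$, the right side tends to $0$ almost surely. Under $\PP$, the left side converges in law to a centered normal variable with variance $|\lambda\circ p|_\Sigma^2/4>0$. This is a contradiction.

\medskip\noindent\textbf{Step 4: the value is finite in the interior.}
Let $p$ be interior to $\BB$. The set $\tau E_i+\operatorname{int}L_i$ is dense in $K_i(\tau)$, so we can write
\[
q^i=\tau\,\bar v^i+z^i+y_i(0)\,e^i\,,\qquad\bar v^i\in E_i\,,\quad z^i\in\operatorname{int}L_i\,,\quad\|e^i\|_i=1\,,
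\]
in such a way that the vector $Z_0$ with entries $y_i(0)\sqrt{\varphi\,x_i/2}$ lies in $\theta\,\BB$ for some $\theta\in(0,1)$. Fix $\theta'\in(\theta,1)$ and $\eta>0$ with $(1+\eta)\,\theta'^2<1$.

\emph{A barrier.} Let $\Delta(w)$ be the Euclidean distance from $w\in\RR^n$ to $\theta\,\BB$. Outside $\theta\,\BB$, the gradient $\nabla\Delta$ is continuous and is a unit normal at the nearest point of $\theta\,\BB$. By \eqref{eq:def},
\[
|w\circ\nabla\Delta(w)|_\Sigma\le\theta+C_1\,\Delta(w)
\]
for a constant $C_1$. Choose $\kappa>0$ with $\theta+2\,C_1\,\kappa<\theta'$. Let $G$ be the convolution of $\Delta$ with a smooth radial probability density of small support. Then $G$ is smooth, convex and even in each coordinate. If the support is small enough, $|G-\Delta|\le\kappa/4$ everywhere, and
\begin{equation}\label{eq:shell}
|\nabla G|\ge\tfrac12\,,\qquad|w\circ\nabla G|_\Sigma\le\theta'\,|\nabla G|\qquad\text{on }\{\kappa/2\le G\le\kappa\}\,.
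\end{equation}
On the bounded open set $O=\{G<\kappa\}$, which contains $Z_0$, put
\[
V=\frac1{\kappa-G}\,,\qquad v=\frac{\nabla V}{4\,(1+\eta)}\,.
\]

\emph{The strategy.} Choose $R>\max_ix_i$ so large that $z^i+y\,e^i\in L_i$ for all $i$ whenever $|y|\le\sqrt{2/(\varphi R)}\,\sup_{w\in O}|w|$. Let $\zeta_i$ be the first time that $X^i$ reaches $R$. Let $Z$ solve
\[
dZ^i_t=-v_i(Z_t)\,dt+Z^i_t\,\big(b_i\,dt+\tfrac12\,dW^i_t\big)\,,\qquad b_i=\mu_i/2-\sigma_i^2/8\,,
\]
with $Z^i$ reset to $0$ at time $\zeta_i$. It then stays at $0$, because $v_i(w)=0$ when $w_i=0$. A reset does not increase $G$, by symmetry and convexity. The coefficients are locally Lipschitz, so there is a unique strong solution until $Z$ reaches $\partial O$.

Let $U_t=V(Z_t)+2\,(1+\eta)\int_0^t|v(Z_s)|^2ds$. Between resets, It\^o's formula shows that the drift of $e^U$ is $e^U$ times the value at $w=Z_t$ of
\[
-\frac{|\nabla V|^2}{8\,(1+\eta)}+\frac18\,|w\circ\nabla V|_\Sigma^2+\frac18\sum_{i,j}\Sigma_{ij}\,w_i\,w_j\,\partial_{ij}V+\sum_ib_i\,w_i\,\partial_iV\,.
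\]
We have $\nabla V=V^2\,\nabla G$, and the second derivatives of $V$ are $O(V^3)$. By \eqref{eq:shell}, the expression is at most $-c\,V^4+C_2\,V^3$ on $\{\kappa/2\le G<\kappa\}$, for some $c>0$. It is bounded on $\{G\le\kappa/2\}$. It is therefore at most a constant $C_3$ on $O$.

Hence $e^{U_t-C_3t}$, stopped when $V(Z)$ reaches any large level, is a positive supermartingale. Letting the level tend to infinity shows that $Z$ does not reach $\partial O$ by time $\tau$. Fatou's lemma then gives
\begin{equation}\label{eq:moment}
\EE\exp\Big\{2\,(1+\eta)\int_0^\tau|v(Z_t)|^2dt\Big\}<\infty\,.
\end{equation}
The broker trades at the speeds
\[
\nu^i_t=\bar v^i+\xi^i_t\,e^i\,,\qquad\xi^i_t=v_i(Z_t)\sqrt{2/(\varphi\,X^i_t)}\,.
\]
This strategy is admissible, by \eqref{eq:moment}, the Cauchy--Schwarz inequality, and the finiteness of the moments of $\sup_t1/X^i_t$.

\emph{The proceeds.} Let $y_i(t)=y_i(0)-\int_0^t\xi^i_s\,ds$, so that $Q^i_\tau=z^i+y_i(\tau)\,e^i$. By It\^o's formula, $Z^i_t=y_i(t)\sqrt{\varphi\,X^i_t/2}$ for $t<\zeta_i$. Before $\zeta_i$ we have $X^i_t\le R$, and $f_i(\bar v^i)\ge0$ gives
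\[
X^i_t\,f_i(\nu^i_t)\ge-C_4-(1+\eta)\,X^i_t\,(\xi^i_t)^2=-C_4-\frac{2\,(1+\eta)}\varphi\,v_i(Z_t)^2\,.
\]
After $\zeta_i$ we have $\xi^i=0$, so the running proceeds are nonnegative. If $\zeta_i\le\tau$, the choice of $R$ gives $Q^i_\tau\in L_i$. Otherwise $X^i_\tau$ and $X^i_\tau\,y_i(\tau)^2$ are bounded by constants. In both cases, $X^i_\tau\,\ell_i(Q^i_\tau)$ is bounded below by a constant. Therefore
\[
\varphi\,\Pi\ge-C_5-2\,(1+\eta)\int_0^\tau|v(Z_t)|^2dt\,.
\]
By \eqref{eq:moment} and Proposition \ref{prop:exp}, $J(\nu)>-\infty$. \qed

\section{Proof of Theorem \ref{thm:triplet}}\label{app:triplet}

Write
\[
F(\lambda,p)=|\lambda\circ p|_\Sigma^2-|\lambda|^2=-(1-\sigma_1^2p_1^2)\,\lambda_1^2+2\rho\,\sigma_1\sigma_2\,p_1p_2\,\lambda_1\lambda_2-(1-\sigma_2^2p_2^2)\,\lambda_2^2\,.
\]
By Proposition \ref{prop:div}, the upper boundary of $\BB$ over $[0,1/\sigma_1]$ is the graph of a continuous, nonincreasing, concave function $\psi$ with $\psi(0)=1/\sigma_2$.

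Let $b=\psi(1/\sigma_1)\ge0$. For $t>0$, let $p^t\in\BB$ have normal $(1,t)$. Then
\[
0\le1/\sigma_1-p^t_1\le t\,(p^t_2-b)\,.
\]
As $t\to0$, every limit point of $p^t$ lies on the line $p_1=1/\sigma_1$ and has $p_2\ge b$. Hence $p^t_2\to b$ and $p^t_1=1/\sigma_1+o(t)$. It follows that
\[
0\ge F\big((1,t),p^t\big)=2\rho\,\sigma_2\,b\,t+o(t)\,.
\]
Since $\rho>0$, we obtain $b=0$.

Now let $0<s<1/\sigma_1$. If $\psi$ is differentiable at $s$, the only unit normal at $(s,\psi(s))$ is proportional to $(-\psi'(s),1)$, and \eqref{eq:normal} gives the differential equation in \eqref{eq:ode}. In general, the one-sided derivatives at $s$ are limits of derivatives at nearby points of differentiability. So $-\psi'(s-)$ and $-\psi'(s+)$ are both roots of
\[
t\mapsto F\big((t,1),(s,\psi(s))\big)\,.
\]
This quadratic is strictly concave, because $\sigma_1s<1$. If the two roots differed, it would be positive between them, where $(t,1)$ is a normal. That would contradict \eqref{eq:def}. Hence $\psi$ is differentiable, and by concavity it is $C^1$.

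Conversely, any function with the stated properties defines, by sign changes, a set in $\CC$ with nonempty interior. Off the axes, the differential equation is \eqref{eq:normal}. At $(1/\sigma_1,0)$ we have $|\lambda\circ p|_\Sigma=|\lambda_1|$, and $(1,0)$ is a normal, so \eqref{eq:normal} holds there too. The same argument applies at $(0,1/\sigma_2)$. By Theorem \ref{thm:body}, the set is $\BB$.

Finally, if $\rho<\min\{\sigma_1/\sigma_2,\sigma_2/\sigma_1\}$, both entries of $\Sigma^{-1}\one$ are positive. Then $w^*=v_*\,\Sigma^{-1}\one$ and $1/v_*=\one^\intercal\Sigma^{-1}\one$, and the last assertion follows from Proposition \ref{prop:minvar}. \qed

\end{appendices}

\end{document}
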